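# On the Approximation Cost of Orthogonal and Nearly Orthogonal Hidden Units in Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Angular regularization pushes the hidden units of a neural network toward mutual orthogonality. Xie, Deng and Xing bounded the resulting approximation error on Barron's class, but their bound allows only two hidden units once the minimum angle $\theta$ exceeds $\pi/4$. We determine the worst-case error near orthogonality, with no restriction on the width or on the size of the weights. In dimension $d$, orthogonal sigmoid units have error $\Theta(d^{-1/3})$ and orthogonal ReLU units have error $\Theta(d^{-1/4})$. For sigmoid units and every $\cos\theta$ below an absolute constant, the error is $1/(d^{1/3}+d\cos^{3/2}\theta)$, up to constants and a factor $\log d$ on the second term. Relaxing orthogonality therefore gains nothing until $\cos\theta$ is about $d^{-4/9}$, although by then the admissible width has grown from $d$ to $\exp(d^{1/9-o(1)})$.

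## 1 Introduction

A model that learns many components often learns redundant ones. A common remedy in neural networks is to keep the weight vectors of different hidden units far apart in angle [1, 2, 3, 6]. This shrinks the hypothesis set, and one would like to know how much expressive power is lost.

Xie, Deng and Xing [1] studied this question for sigmoid networks whose units have pairwise angles at least $\theta$. Their Theorem 3 adds to Barron's bound [4] a penalty proportional to $m\sin(\min\{3m\theta,\pi\}/2)$, where the width $m$ must be at most $2\lfloor\pi/(2\theta)\rfloor$. This is informative for very small angles. Their regularizer, however, favors angles close to $\pi/2$, and there the penalty is at least a constant.

We find the true error in that regime. Our contributions are the following.

- We construct exactly orthogonal networks that attain Barron's rate $m^{-1/2}$ for widths up to order $d^{2/3}$ with the sigmoid, and up to order $d^{1/2}$ with the ReLU.
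- We prove that more orthogonal units and larger weights improve the worst case by at most a constant factor. Orthogonality thus separates two activations that both attain Barron's rate without it.
- For the sigmoid we find the dependence on $\theta$ up to a logarithm, including a transition at $\cos\theta=d^{-4/9+o(1)}$. The lower bound holds against exponentially many units with arbitrary cancellations among them.

Section 2 describes the model and Section 3 contains the theorems and proofs. Section 4 discusses earlier work and Section 5 concludes.

## 2 Neural Networks with Angular Constraints

### 2.1 Mutual Angles

As in [1], the angle between nonzero vectors is $\rho(w,w')=\arccos\big(|w\cdot w'|/(|w||w'|)\big)$, and diversity means a lower bound $\theta$ on all pairwise angles. We write $\mu=\cos\theta$.

### 2.2 The Hypothesis Set

The activation $h$ is either the sigmoid $\sigma(t)=1/(1+e^{-t})$ or the ReLU $\max\{t,0\}$. Let $\mathcal F_h(d,\theta)$ consist of the functions on $\mathbb R^d$ of the form
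$$f(x)=\alpha_0+\sum_{j=1}^m\alpha_jh(w_j\cdot x+b_j),\qquad \rho(w_i,w_j)\ge\theta\ \text{ for } i\ne j .$$
The width and the magnitudes of all parameters are arbitrary. The activation $\tanh$ gives the same set as $\sigma$.

The set displayed in [1] has bounded weights and no biases, so our lower bounds apply to it. Our upper bounds use biases. We do not treat the variant in which a bias is encoded by a constant feature and counted in the angle.

## 3 Approximation Error Analysis

We begin with the intuition. Suppose that the target is $\sin(kx_1)/k$, that $x_1$ ranges over a unit interval, and that the other coordinates are noise of size $d^{-1/2}$. A unit whose direction has correlation $a$ with $e_1$ sees $x_1$ blurred by $1/(a\sqrt d)$. Following the target takes about $k$ sigmoids with blur below $1/k$. Orthogonality gives $\sum a_j^2\le1$, which forces $k^3\lesssim d$. A ReLU transmits its blur on a whole half-line, so the blurs accumulate and the condition becomes $k^4\lesssim d$.

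When $\mu>0$, there is also room for $e^{c\mu^2d}$ units with $a^2\approx\mu$. Averaging them recovers frequencies up to $d\mu^{3/2}$.

### 3.1 Setup

- **Targets.** Barron's class $\Gamma$, of functions with first Fourier moment at most 1, consists of
$$g(x)=g(0)+\int\frac{\cos(\omega\cdot x+\beta)-\cos\beta}{|\omega|}\,d\nu(\omega,\beta),$$
where $\nu$ is a positive measure of mass at most 1 on $\{\omega\neq0\}\times[0,2\pi)$.
- **Error.** With $P$ ranging over probability measures on the unit ball,
$$E_h(d,\theta)=\sup_{g\in\Gamma}\ \sup_P\ \inf_{f\in\mathcal F_h(d,\theta)}\|f-g\|_{L^2(P)} .$$
- **Scaling.** The map $g\mapsto g(R\,\cdot)/R$ preserves $\Gamma$ and $\mathcal F_h$. Lower bounds may therefore be proved on any ball of constant radius.
- **Notation.** The letters $c,C$ denote positive absolute constants, and $d$ exceeds an absolute constant. We write $\hat F(u)=\int F(t)e^{-iut}dt$.

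### 3.2 Orthogonal Units

**Theorem 1.** *Let $p=3$ for the sigmoid and $p=4$ for the ReLU. Then*
$$c\,d^{-1/p}\le E_h(d,\pi/2)\le C\,d^{-1/p}.$$
*Moreover, for $4d^{-1/p}\le\varepsilon\le1$, error $C\varepsilon$ is attained with at most $12\varepsilon^{-2}$ orthogonal units.*

Orthogonal units satisfy every angular constraint, so the upper bound holds for all $\theta$.

#### 3.2.1 Proof of the Upper Bound

We first restrict the frequencies of the target.

**Lemma 1.** *Let $g\in\Gamma$ and $K\ge1$. On the unit ball, $g$ is within $C/K$ of a constant plus $Cg_0$, where*
$$g_0(x)=\int|\omega|^{-1}\cos(\omega\cdot x+\beta)\,d\nu_0$$
*and $\nu_0$ is a positive measure of mass at most 1 carried by $1\le|\omega|\le K$.*

*Proof.* For $|\omega|<1$, the function $t\mapsto(\cos(|\omega|t+\beta)-\cos\beta)/|\omega|$ has uniformly bounded $C^3$ norm on $[-2,2]$. Multiply it by a fixed smooth cutoff that is supported there and equals 1 on $[-1,1]$. The $2\pi$-periodic Fourier coefficients of the product are $O(n^{-3})$. Substituting this series replaces all frequencies below 1 by frequencies at least 1, and multiplies the mass by at most $C$. Now discard the frequencies above $K$. ∎

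The next lemma simulates a cosine by $r=p-1$ units whose inputs are perturbed separately.

**Lemma 2.** *For $k\ge1$ and $\beta\in\mathbb R$ there are random $(\alpha_l,b_l)_{l\le r}$ with the following property. For $|y|\le k$ and $z\in\mathbb R^r$, the variable $X=\sum_l\alpha_lh(y+z_l+b_l)$ satisfies*
$$|\mathbb EX-\cos(y+\beta)-\ell(y)\cdot z|\le C|z|^2$$
*for a vector $\ell(y)$ of norm at most $C$. Also $\mathbb EX^2\le Ck(1+|z|^3)$ for the sigmoid, and $\mathbb EX^2\le Ck(1+k|z|^2)$ for the ReLU.*

*Proof.* For the sigmoid, draw $s$ with density $v(s)=k/(\pi(k^2+s^2))$. Let $A_0=\int\sigma'(u)\cos u\,du=\pi/\sinh\pi$ and
$$X=\frac{\cos(s+\beta)}{2A_0v(s)}\Big[\sigma(y+z_1+\tfrac\pi2-s)-\sigma(y+z_2-\tfrac\pi2-s)\Big].$$
Writing the bracket as an integral of $\sigma'$ and applying Fubini's theorem gives
$$\mathbb EX=\tfrac12\cos(y+z_1+\beta)+\tfrac12\cos(y+z_2+\beta).$$
The bracket has modulus at most $\min\{1,e^{|z|+2-|s-y|}\}$, and $1/v(s)\le Ck(1+(s-y)^2)$. Both claims follow.

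For the ReLU, take an interval $J\supset[-k-\pi,k+\pi]$ of length at most $2k+4\pi$ whose left endpoint is $-\beta$ modulo $2\pi$. Draw $s$ uniformly from $J$ and let
$$X=\tfrac{|J|}4\cos(s+\beta)\big[h(y+z_1+\pi-s)-2h(y+z_2-s)+h(y+z_3-\pi-s)\big].$$
The function $u\mapsto\int_J\cos(s+\beta)h(u-s)\,ds$ equals $1-\cos(u+\beta)$ on $J$, and its derivative is 1-Lipschitz on $\mathbb R$. Taylor's formula gives the first claim. The bracket is within $C|z|$ of a fixed tent function of $y-s$, which gives the second. ∎

We can now build the network. It suffices to approximate $g_0$ with $K=1/\varepsilon$.

*Sampling.* Let $(\omega_i,\beta_i)$ be a Poisson process of intensity $\varepsilon^{-2}|\omega|^{-1}d\nu_0$. Put $k_i=|\omega_i|$ and $g_1(x)=\varepsilon^2\sum_i\cos(\omega_i\cdot x+\beta_i)$. Then $g_1(x)$ has mean $g_0(x)$ and variance at most $\varepsilon^2$, and $\mathbb E\sum k_i\le\varepsilon^{-2}$. By Markov's inequality we can fix a realization with
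$$\|g_1-g_0\|_{L^2(P)}\le2\varepsilon,\qquad \sum_ik_i\le4\varepsilon^{-2}.$$
We assign $r$ units $(i,l)$ to each $i$. Their total number is $m\le12\varepsilon^{-2}\le d/3$.

*Orthogonalizing.* Put $\tau_i^2=k_i\varepsilon^{p-2}\le1$. Let $A$ be the $m\times d$ matrix whose row $(i,l)$ is $\omega_i/(\tau_i\sqrt d)$. Then $\|A\|_F^2\le12\varepsilon^{-p}/d\le1$. Let the rows of $O$ be $m$ uniformly random orthonormal vectors in $\ker A$, a space of dimension at least $2d/3$. The matrix
$$W=A+(I-AA^{\mathsf T})^{1/2}O$$
satisfies $WW^{\mathsf T}=I$. Let $w_{il}$ be $\tau_i\sqrt d$ times its row $(i,l)$. These vectors are orthogonal.

Fix $x$ in the unit ball and write $w_{il}\cdot x=\omega_i\cdot x+z_{il}$. For a fixed unit vector $u$, the vector $O^{\mathsf T}u$ is uniform on the unit sphere of $\ker A$. Since $(I-AA^{\mathsf T})^{1/2}$ is a contraction, all deterministic coefficients $c_{il}$ satisfy
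$$\Big(\mathbb E\big|\textstyle\sum c_{il}z_{il}\big|^4\Big)^{1/4}\le C\Big(\sum c_{il}^2\tau_i^2\Big)^{1/2}.\tag{1}$$

*Bounding the error.* Let $f(x)=\varepsilon^2\sum_iX_i$, where $X_i$ comes from Lemma 2 with parameters $k_i,\beta_i$, independent randomness, $y=\omega_i\cdot x$ and $z=(z_{il})_l$. Then $f\in\mathcal F_h(d,\pi/2)$.

The variance of $f(x)$ given $O$ has expectation at most $C\varepsilon^4\sum k_i\le C\varepsilon^2$. Here we used (1), together with $\tau_i\le1$ for the sigmoid and $k_i\tau_i^2\le1$ for the ReLU. By Lemma 2 and (1), the root mean square of $\mathbb E[f(x)\mid O]-g_1(x)$ is at most
$$C\varepsilon^2\Big(\sum\tau_i^2\Big)^{1/2}+C\varepsilon^2\sum\tau_i^2\le C\varepsilon,$$
because $\sum\tau_i^2\le4/\varepsilon$. Integrating over $P$ shows that some realization has error at most $C\varepsilon$. ∎

#### 3.2.2 Proof of the Lower Bound

We need compactly supported noise that behaves like a Gaussian. On $\mathbb R^{d'}$, with $d'\in\{d-1,d\}$, let $\varrho=(1-|\xi|^2)_+$ and let $\gamma$ be the probability density proportional to $\varrho^{2d}$. Write $\|G\|_*^2=\int|G|^2/\gamma$.

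**Lemma 3.** *For a unit vector $u$ and $1\le l\le d/2$, we have $\|\partial_u^l\gamma\|_*\le(Cld)^{l/2}$. If $\xi$ has density $\gamma$, then $\mathbb E(u\cdot\xi)^2\le1/(4d)$ and $\mathbb E\varrho^{-2}\le4$.*

*Proof.* For any vector $u$,
$$\partial_u^lF(|y|^2)=\sum_{i\le l/2}\frac{l!}{i!(l-2i)!}F^{(l-i)}(|y|^2)(2y\cdot u)^{l-2i}|u|^{2i},$$
and the numerical coefficient is at most $\binom l{2i}l^i$. So if $|F^{(j)}(|y|^2)|\le F_0N^j$ for $j\le l$, then
$$|\partial_u^lF(|y|^2)|\le F_0\big(2N|y\cdot u|+\sqrt{lN}\,|u|\big)^l.\tag{2}$$
For a unit vector $u$ this gives $|\partial_u^l\gamma|\le\gamma\varrho^{-l}(4d|u\cdot\xi|+\sqrt{2ld})^l$.

The density proportional to $\varrho^n$ is a marginal of the uniform law on the unit sphere of $\mathbb R^{d'+2n+2}$. Under it, $\mathbb E(u\cdot\xi)^{2l}\le(2l-1)!!/(2n)^l$. Also $\int\varrho^{n-1}/\int\varrho^n=1+d'/(2n)\le2$ for $n\ge d$. The first claim follows by passing to the exponent $n=2d-2l$, and the other two are immediate. ∎

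**Lemma 4.** *If $F\ge0$ is compactly supported and log-concave, then*
$$\Big|\int F(t)\cos kt\,dt\Big|\le\min\Big\{\sqrt{2/k}\,\|F\|_2,\ (2/k)\|F\|_\infty\Big\}.$$

*Proof.* The sets $\{F>s\}$ are intervals. The left side is therefore at most $\int_0^\infty\min\{|\{F>s\}|,2/k\}\,ds$. This equals the integral over $[0,2/k]$ of the decreasing rearrangement of $F$. ∎

Take $k=d^{1/p}$ and $g(x)=\sin(kx_1)/k$. Let $P$ be the law of $te_1+\xi$, where $t$ is uniform on $[-2,2]$ and $\xi\in\mathbb R^d$ is independent with density $\gamma$. Let $f=\alpha_0+\sum_j\phi_j(w_j\cdot x)$ be an orthogonal network, written with unit vectors $w_j$, and let $\varepsilon$ be its error. Put $a_j=w_j\cdot e_1$, so that $\sum a_j^2\le1$.

Write $\bar f=f*\gamma$ and $\bar g=g*\gamma$. Then
$$\nabla\bar f(te_1)=\sum_jU_j(t)w_j,\qquad U_j(t)=\mathbb E\,\phi_j'(a_jt+w_j\cdot\xi).$$
Lemma 3 with $l=1$ and the Cauchy–Schwarz inequality give $|\nabla(\bar f-\bar g)(x)|^2\le Cd\,\mathbb E(f-g)^2(x+\xi)$. Since $|\nabla\bar g|\le1$, orthogonality yields
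$$\sum_j\|U_j\|_{L^2[-2,2]}^2\le C(d\varepsilon^2+1).\tag{3}$$

Both $h'$ and $\gamma$ are log-concave, and marginals and convolutions preserve log-concavity [18]. Hence $U_j$ or $-U_j$ is log-concave. For the ReLU it is also monotone, so $\sup_{[-1,1]}|U_j|\le\|U_j\|_{L^2[-2,2]}$. With $\psi_0(t)=(1-t^2)_+\cos kt$, Lemma 4 gives for both activations
$$\Big|\int U_j\psi_0\Big|\le2k^{1-p/2}\|U_j\|_{L^2[-2,2]}.\tag{4}$$

We have $\partial_1\bar g(te_1)=\cos(kt)\,\mathbb E\cos(k\xi_1)$ and $\mathbb E\cos(k\xi_1)\ge7/8$, so $\int\partial_1\bar g(te_1)\psi_0(t)\,dt\ge1/2$. Integration by parts shows that replacing $\bar g$ by $\bar f$ changes this integral by at most $Ck\varepsilon$. Since $\partial_1\bar f(te_1)=\sum a_jU_j(t)$, the bounds (3) and (4) give
$$\tfrac12\le Ck\varepsilon+Ck^{1-p/2}(\sqrt d\,\varepsilon+1)\le Ck\varepsilon+Ck^{-1/2}.$$
Thus $\varepsilon\ge c/k$, which completes the proof of Theorem 1. ∎

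### 3.3 Nearly Orthogonal Units

**Theorem 2.** *There is an absolute constant $\mu_0>0$ such that, for $0\le\mu=\cos\theta\le\mu_0$,*
$$\frac{c}{d^{1/3}+d\mu^{3/2}\log d}\ \le\ E_\sigma(d,\theta)\ \le\ \frac{C}{d^{1/3}+d\mu^{3/2}}.$$

At $\mu=d^{-4/9}/\log d$, random directions provide $\exp(d^{1/9-o(1)})$ admissible units. By Theorems 1 and 2, the best such network is no better in the worst case, up to a constant, than one with $O(d^{2/3})$ orthogonal units.

#### 3.3.1 Proof of the Upper Bound

By Theorem 1 we may assume $\mu\ge d^{-4/9}$. For a small constant $c_1$, let $Y=\lfloor c_1\mu^2d\rfloor\ge\log d$. Apply Lemma 1 with $K=\sqrt{\mu dY}/4$, which is of order $d\mu^{3/2}$. It suffices to approximate $g_0$ within $C/d$.

Consider the polynomial
$$Q(z)=\Pr[\mathrm{Binomial}(10Y,z)\ge Y]=\sum_{l=Y}^{10Y}Q_lz^l .$$
It has $\sum|Q_l|\le3^{10Y}$. Hoeffding's inequality gives $|1-Q|\le e^{-Y}\le1/d$ on $[1/e,1]$. If $G$ is a standard Gaussian vector and $w=\omega+\sqrt{2l}\,G$, then $\mathbb E\cos(w\cdot x+\beta)=e^{-l|x|^2}\cos(\omega\cdot x+\beta)$. Therefore
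$$g_0(x)Q(e^{-|x|^2})=\sum_lQ_l\int|\omega|^{-1}\,\mathbb E\cos(w\cdot x+\beta)\,d\nu_0 .$$
On the unit ball,
$$\cos(w\cdot x+\beta)=\cos(\beta-|w|)-\int_{-|w|}^{|w|}\sin(s+\beta)\mathbf 1[w\cdot x>s]\,ds .$$
Replacing the indicator by $\sigma(\lambda(w\cdot x-s))$ changes this by at most $2/\lambda$. We take $\lambda=3^{10Y}d$.

Now sample $l$ in proportion to $|Q_l|$, then $(\omega,\beta)$ in proportion to $\nu_0$, then $G$, and then $s$ uniformly. This produces a random function, a constant plus one unit, whose mean is within $C/d$ of $g_0$ and whose second moment is at most $C9^{10Y}d^2$. The average of $m=9^{10Y}d^4\le e^{26Y}$ independent copies has error at most $C/d$ with probability at least $3/4$.

It remains to check the angles. Each direction is proportional to $u+G/\sqrt d$, where $|u|^2\le K^2/(2Yd)=\mu/32$ and $u$ is independent of $G$. Fix two copies. Outside an event of probability $Ce^{-c\mu^2d}$, both Gaussian vectors have norm at least $0.9\sqrt d$, and the three terms of the inner product that involve them are each at most $\mu/10$ in modulus. The angle is then at least $\theta$. If $c_1$ is small, a union bound over all pairs has failure probability below $1/2$. ∎

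#### 3.3.2 Proof of the Lower Bound

The directions may now be linearly dependent, so (3) is unavailable. We remove all but a few units with a differential operator of high order. We then prove versions of (3) and (4) that use only high derivatives.

By monotonicity in $\mu$, assume $d^{-1/2}\le\mu\le\mu_0\le1/30$. Set
$$q=2\lceil21\mu^2d\log(1/\mu)\rceil,\qquad L=4(1+\log d),$$
$$k_0=\sqrt{\mu qd}+qL,\qquad k=M(d^{1/3}+d\mu^{3/2}\log d).$$
The constants $c,C$ below do not depend on $M$ or $\mu_0$. We take $M$ large, $\mu_0$ small, and then $d$ large. In particular,
$$21\log d\le q\le d/2-2,\qquad k_0\le Ck/M,\qquad k\le d^2.\tag{5}$$

Fix $f\in\mathcal F_\sigma(d,\theta)$. Normalize its directions so that $|w_j|=1$ and $a_j=w_j\cdot e_1\ge0$. Let $S=\{j:a_j^2\ge5\mu\}$, let $V$ be the span of these directions, and let $f_S$ be the sum of these units.

**Lemma 5.** *We have $|S|\le1/(4\mu)$. The Gram matrix of $(w_j)_{j\in S}$ has eigenvalues in $[3/4,5/4]$, and $\sum_Sa_j^2\le5/4$. Moreover, there is an operator $T=\sum_ic_i\partial_{u_i}^q$, with $u_i\perp V$, $|u_i|\le1$ and $\sum|c_i|\le(C\sqrt\mu)^q$, such that*
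$$Tf=\partial_1^q(f-f_S).$$

*Proof.* The bound on $|S|$ follows from $5\mu|S|^2\le|\sum_Sw_j|^2\le|S|+\mu|S|^2$. Gershgorin's theorem then bounds the eigenvalues, and hence $\sum_Sa_j^2$.

Next we bound the width by the rank argument of [14, 15]. Let $l=\lceil20\mu^2d\rceil$. The matrix $((w_i\cdot w_j)^l)$ has rank at most $R=\binom{d+l-1}{l}$. Comparing its trace with its Frobenius norm gives $m^2\le R(m+m^2\mu^{2l})$. Since $R\mu^{2l}\le(e\mu^2(1+d/l))^l\le1/2$, we get $m\le2R\le\mu^{-2l}\le e^q$.

For $i\notin S$ we have $|\Pi_Vw_i|^2\le\frac43|S|\mu^2\le\mu/3$, where $\Pi_V$ is the orthogonal projection onto $V$. Put $u_i=w_i-\Pi_Vw_i$. The symmetric matrix $((u_i\cdot w_j)^q)_{i,j\notin S}$ has diagonal entries at least $2^{-q}$. Its off-diagonal absolute row sums are at most $m(2\mu)^q\le2^{-q-1}$. So the system
$$\sum_{i\notin S}c_i(u_i\cdot w_j)^q=a_j^q\qquad(j\notin S)$$
has a solution with $|c_i|\le2^{q+1}(5\mu)^{q/2}$. The resulting $T$ acts as $\partial_1^q$ on each unit outside $S$ and annihilates each unit in $S$. ∎

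The next two lemmas concern a single sigmoid. The first says that, away from its center, its distance from polynomials controls all its high derivatives.

**Lemma 6.** *Let $\varphi(y)=\sigma(\lambda(y-y_0))$ with $|y_0|\ge8$. Let $B$ be its distance in $L^2[-8,8]$ from the polynomials of degree at most $q$. Then $|\varphi^{(n)}(y)|\le C^qn!B$ for $n>q$ and $|y|\le2$.*

*Proof.* We first prove an inequality of Turán type. If $\lambda\ge0$ and $\partial^{q+1}(\partial-\lambda)^{q+1}F=0$, then
$$|F(z)|\le e^{C(q+\lambda)}\|F\|_{L^2[0,2]}\qquad(z\in\mathbb C,\ |z|\le5).\tag{6}$$
Let $\delta=1/(8(2q+2+\lambda))$ and $y\in[0,1]$. Let $\sum_{l\le2q+1}R_lX^l$ be the Hermite interpolant of $X^{(z-y)/\delta}$ at the nodes $1$ and $e^{\lambda\delta}$, each repeated $q+1$ times. The function $e^{(z-y)s}-\sum R_le^{l\delta s}$ is then divisible by $s^{q+1}(s-\lambda)^{q+1}$, so $F(z)=\sum R_lF(y+l\delta)$.

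The nodes lie within $1/4$ of 1, and $|X^{(z-y)/\delta}|\le e^{6/\delta}$ on $|X-1|=1/2$. By Cauchy's formula, divided differences of order $l$ are at most $4^{l+1}e^{6/\delta}$. Newton's form gives $\sum|R_l|\le e^{C(q+\lambda)}$, and integration over $y$ proves (6). Taking $\lambda=0$ shows that polynomials of degree at most $q$ satisfy (6) with a factor $C_0^q$, for an absolute $C_0\ge1$.

By reflection and the identity $\sigma(-u)=1-\sigma(u)$, assume $\lambda>0$ and $y_0\ge8$. For $|z|\le3$, the number $u=\lambda(z-y_0)$ has $\operatorname{Re}u\le-|\operatorname{Im}u|$, so $|1+e^u|\ge1/2$. Let $H$ be the best polynomial approximant of $\varphi$.

Suppose $e^\lambda\le8C_0^q$. Apply (6) to $F=(1+e^u)(\varphi-H)=e^u(1-H)-H$. This gives $|\varphi-H|\le C^qB$ on $|z|\le3$.

Otherwise put $m_0=e^{\lambda(3-y_0)}$. We have $\|H\|_{L^2[0,2]}\le B+2m_0$, while $\varphi\ge e^\lambda m_0/2$ on $[4,5]$. Hence $e^\lambda m_0/2\le B+C_0^q(B+2m_0)$, which forces $m_0\le B$. So $|\varphi|\le2B$ on $|z|\le3$.

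In both cases Cauchy's estimate finishes the proof. ∎

We need a cutoff with good derivative bounds. Convolve a fixed smooth even density on $[-\frac14,\frac14]$ with the uniform densities on $[-1/(lL),1/(lL)]$ for $l=1,\dots,d$. Let $\chi$ be the convolution of the result with itself. It is an even density supported in $[-1,1]$, with $\hat\chi\ge0$ everywhere and $\hat\chi\ge\cos1$ on $[-1,1]$. Differentiating the factors gives
$$\|\chi^{(l+i)}\|_\infty\le C\,l!\,L^l\qquad(0\le l\le d,\ 0\le i\le2).\tag{7}$$
In particular $|\hat\chi(u)|\le C/u^2$. Put $\psi(t)=\chi(t)e^{ikt}$. For $l\le q+2$ and $|\omega|\le k$, Leibniz's rule with (5) and (7) gives
$$\|(\chi e^{i\omega t})^{(l)}\|_\infty\le Ck^l,\qquad\big\|\widehat{\psi^{(l)}}\big\|_1\le Ck^l.\tag{8}$$
The second bound uses $\|\hat F\|_1\le C(\|F\|_2+\|F'\|_2)$ with $F=(ik+\partial)^l\chi$.

Call a smooth real function $\eta$ *admissible* if it is supported in $[-9,9]$ and $\|\eta^{(l)}\|_2\le(k/8)^{l-q}$ for $0\le l\le q+1$. Define
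$$D(\varphi)=\sup_{\eta\text{ admissible}}\Big|\int\varphi'\eta^{(q)}\Big|,\qquad I_l(\varphi;z)=\int\varphi'(t+z)\psi^{(l)}(t)\,dt .$$
The following lemma replaces (4).

**Lemma 7.** *Let $\varphi(y)=\alpha\sigma(\lambda(y-y_0))$ with $\lambda\ne0$. For $l\in\{q,q+1\}$ and $|z|\le1$,*
$$|I_l(\varphi;z)|\le Ck^{l-1/2}D(\varphi).$$

*Proof.* Assume $\alpha=1$ and $\lambda>0$, and write $D=D(\varphi)$.

*Case $|y_0|\le8$.* We have $\widehat{\varphi'}(u)=e^{-iuy_0}A(u)$, where $A(u)=(\pi u/\lambda)/\sinh(\pi u/\lambda)$ is positive and decreasing in $|u|$. For $\omega\ge0$ let $\eta_\omega(y)=\chi(y-y_0)\cos(\omega(y-y_0))$. Since $q$ is even and $\hat\chi\ge0$,
$$(-1)^{q/2}\int\varphi'\eta_\omega^{(q)}=\frac1{2\pi}\int A(u)u^q\hat\chi(u-\omega)\,du\ge c\int_\omega^{\omega+1}A(u)u^q\,du .$$

By (8), $ck^{-q}\eta_\omega$ is admissible for $0\le\omega\le k$. The function $ck^{-1/2}\int_{k/8}^{k/4}\omega^{-q}\eta_\omega\,d\omega$ is admissible too. Indeed, by Plancherel's theorem, the $j$th derivative of $k^{-1/2}\int_{k/8}^{k/4}\omega^{-q}\cos(\omega y)\,d\omega$ has $L^2$ norm at most $C(k/8)^{j-q}$ for $j\le q+1$. Leibniz's rule and (7) then handle the factor $\chi$. These tests give
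$$\int_0^{k/2}A(u)(u/k)^q\,du\le CkD,\qquad\sqrt k\,A(k/2)\le CD .$$

Now $|I_l|\le\int A(u)|u|^l|\hat\chi(u-k)|\,du$. On $|u|\le k/2$ we have $|\hat\chi(u-k)|\le Ck^{-2}$, so this range contributes at most $Ck^{l-1}D$. By (8), the rest contributes at most $Ck^lA(k/2)\le Ck^{l-1/2}D$.

*Case $|y_0|>8$.* By duality, the distance $B$ of Lemma 6 is the supremum of $|\int\varphi\eta^{(q+1)}|$ over $\eta\in C_c^\infty(-8,8)$ with $\|\eta^{(q+1)}\|_2\le1$. Repeated integration gives $\|\eta^{(q+1-i)}\|_2\le16^i/i!$. Hence $\eta$ becomes admissible after division by $16(2k)^q/(q+1)!$, and
$$B\le16(2k)^qD/(q+1)!\,.$$
Write $I_l=\pm\int\varphi^{(l+1)}(t+z)\chi(t)e^{ikt}dt$ and integrate the exponential by parts $q$ times. Lemma 6 and (7) give
$$|I_l|\le k^{-q}C^q(q+1)!\,(qL)^qB\le(CqL)^qD .$$
By (5), this is at most $e^{-q}k^qD\le k^{q-1/2}D$ when $M$ is large. ∎

We now combine the lemmas to prove the lower bound in Theorem 2.

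*The hard instance.* Write $x=te_1+\xi$ with $\xi\perp e_1$. Under $P$, let $t$ be uniform on $[-10,10]$ and let $\xi$ be independent with density $\gamma$. Take $g(x)=\sin(kt)/k$. Neither $P$ nor $g$ depends on $f$. Let $\varepsilon=\|f-g\|_{L^2(P)}$. We may assume $\varepsilon\le1/k$, so that $\|f\|_{L^2(P)}\le2$.

For a function of $x$, the integral defining $\|\cdot\|_*$ runs over both $t$ and $\xi$. Let $\Theta$ be a $C^q$ function supported in the support of $P$. Lemma 5 gives $\int(f-f_S)\partial_1^q\Theta=\int f\,T\Theta$, and hence
$$\Big|\int(f_S-g)\,\partial_1^q\Theta\Big|\le C\varepsilon\|\partial_1^q\Theta\|_*+C\|T\Theta\|_* .\tag{9}$$

*A truncated density.* Each unit $j\in S$ has the form $\varphi_j(t+z_j)$, where $z_j=w_j\cdot\xi/a_j$ and $\varphi_j$ is as in Lemma 7. Put
$$F(s)=\int_{4s-3}^\infty\chi,\qquad\zeta(\xi)=F(|\Pi_V\xi|^2/\mu),\qquad\tilde\gamma=\zeta\gamma\Big/\!\int\zeta\gamma .$$
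We have $\mathbb E|\Pi_V\xi|^2\le|S|/(4d)\le\mu/16$ and $F=1$ on $[0,\frac12]$, so $\int\zeta\gamma\ge7/8$. On the support of $\tilde\gamma$, every $|z_j|$ is at most $1/2$. Also $|\nabla\zeta|\le C/\sqrt\mu\le C\sqrt d$.

By (2) and (7), $|\partial_u^l\zeta|\le(CqL/\sqrt\mu)^l$ for $|u|\le1$ and $l\le q+1$. Combining this with Lemma 3, for vectors of norm at most 1 and $1\le l\le q+1$ we get
$$\|\partial_u\tilde\gamma\|_*\le C\sqrt d,\qquad\|\partial_{v_1}\cdots\partial_{v_l}\tilde\gamma\|_*\le(Ck_0/\sqrt\mu)^l .\tag{10}$$
Mixed derivatives are obtained by polarization, which costs a factor $l^l/l!\le e^l$.

*First test: a replacement for (3).* Let $(w_j^*)_{j\in S}$ be the basis of $V$ dual to $(w_j)_{j\in S}$. Its Gram matrix has norm at most $4/3$. For admissible $\eta_j$ and a vector $b=(b_j)_{j\in S}$ of nonnegative numbers, let
$$\Theta=\operatorname{div}\Big(\tilde\gamma\sum_Sb_j\eta_j(t+z_j)w_j^*\Big),\qquad Z=\sum_Sb_j\eta_j^{(q)}(t+z_j)w_j^* .$$
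Then $\partial_1^q\Theta=\operatorname{div}(\tilde\gamma Z)$. Integration by parts gives
$$\int f_S\,\partial_1^q\Theta=-\sum_S\frac{b_j}{a_j}\int\varphi_j'\eta_j^{(q)},\qquad\Big|\int g\,\partial_1^q\Theta\Big|\le C|b| .$$

Two further integrations by parts give the standard identity
$$\|\operatorname{div}(\gamma Z)\|_*^2=\int\Big(\operatorname{tr}\big[(\nabla Z)^2\big]+Z^{\mathsf T}\nabla^2(-\log\gamma)Z\Big)\gamma .$$
Because the bases are dual, the trace equals $\sum_S\big(b_j\eta_j^{(q+1)}(t+z_j)/a_j\big)^2$. The Hessian has norm at most $8d/\varrho^2$. Integrate in $t$ first, and use Lemma 3 and the bound on $\nabla\zeta$. This gives
$$\|\partial_1^q\Theta\|_*^2\le C\sum_Sb_j^2\,(k^2/a_j^2+d).$$

The derivatives in $T$ are orthogonal to $V$, so they annihilate functions of $t+z_j=w_j\cdot x/a_j$. They therefore fall only on $\tilde\gamma$ and its gradient. By (10) and (5),
$$\|T\Theta\|_*\le d^4(Ck_0/k)^q|b|\le|b| .$$

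Put $\Delta=1+d/k^2$. Insert these bounds into (9), use $\varepsilon\le1/k$, and take the supremum over the $\eta_j$:
$$\sum_S\frac{b_j}{a_j}D(\varphi_j)\le C\Big(\sum_Sb_j^2(a_j^{-2}+\Delta)\Big)^{1/2}.$$
Choose $b_j=a_j\min\{1,\sqrt\Delta\,a_j\}$. Since $\sum_Sa_j^2\le5/4$, we obtain
$$\sum_SD(\varphi_j)\min\{1,\sqrt\Delta\,a_j\}\le C\sqrt\Delta .\tag{11}$$

*Second test: the frequency of the target.* Take $\Theta=\psi''(t)\tilde\gamma(\xi)$. Then
$$\Big|\int g\,\partial_1^q\Theta\Big|\ge\tfrac12k^{q+1}(1-|\hat\chi(2k)|)\ge\tfrac14k^{q+1},\qquad\|\partial_1^q\Theta\|_*\le Ck^{q+2}.$$
By (8), (10) and (5), for small $\mu_0$ and large $M$,
$$\|T\Theta\|_*\le Ck^2(C\sqrt\mu\,k+Ck_0)^q\le k^q .$$

Finally, $\int f_S\,\partial_1^q\Theta=-\sum_SJ_j$, where $J_j=\int I_{q+1}(\varphi_j;z_j)\tilde\gamma\,d\xi$. Lemma 7 gives $|J_j|\le Ck^{q+1/2}D(\varphi_j)$.

When $a_j^2\le1/2$ there is a second bound. Let $u$ be the unit vector along $w_j-a_je_1$. Since $I_{q+1}=-\partial_zI_q$,
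$$J_j=\frac{a_j}{\sqrt{1-a_j^2}}\int I_q(\varphi_j;z_j)\,\partial_u\tilde\gamma\,d\xi .$$
Lemma 7 and (10) then give $|J_j|\le Ca_j\sqrt d\,k^{q-1/2}D(\varphi_j)$. Thus every $j\in S$ satisfies
$$|J_j|\le Ck^{q+1/2}D(\varphi_j)\min\{1,\sqrt\Delta\,a_j\}.$$

Sum these bounds using (11), insert them into (9), and divide by $k^{q+1}$:
$$\frac14\le Ck\varepsilon+\frac Ck+C\sqrt{\frac1k+\frac d{k^3}} .$$
Since $d/k^3\le M^{-3}$, the last two terms total at most $1/8$ for large $M$. Hence $\varepsilon\ge c/k$, and Theorem 2 is proved. ∎

## 4 Related Works

### 4.1 Diversity-Promoting Regularization

The closest earlier result is Theorem 3 of [1], which also appears in [2]. It rotates the units of an unconstrained network apart and adds up the individual changes. Our construction instead perturbs the units in random directions that are nearly orthogonal to each input, so that most of the changes cancel.

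The later paper [3] imposes near-orthogonality as a hard constraint and argues for the same tradeoff between estimation and approximation. Angular diversity has also been used to analyze optimization [5] and to design regularizers [6]. We know of no earlier matching bounds for $E_h(d,\theta)$ at or near $\theta=\pi/2$.

### 4.2 Constrained Neural Networks

Porcupine networks [7] confine the weights to a prescribed set of lines, whereas our lines may depend on both $g$ and $P$. Anil, Lucas and Grosse [8] exhibit limitations of norm-constrained networks with monotone activations. Those limitations rely on the norm constraints, which are absent here.

### 4.3 Approximation by Neural Networks

The rate $m^{-1/2}$ is due to Barron [4], using the sampling argument of Maurey. Siegel and Xu [10] give sharp rates on variation spaces in fixed dimension, without angular constraints. Eldan and Shamir [11] obtain lower bounds for arbitrary weights from the Fourier support of ridge functions. Their obstruction is limited width, while ours applies to a ridge target at every admissible width.

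Several of our tools are classical:

- The representation of a cosine by random shifts of a localized combination of units follows [9].
- The matrix $W$ in Section 3.2.1 is the usual dilation of a contraction.
- The Gaussian identity in Section 3.3.1 is the one behind random Fourier features [19].
- Differential operators and homogeneous polynomials that annihilate ridge functions appear in [12, 13].
- The cutoff (7) is the construction in [16], and (6) belongs to Turán's method [17].

## 5 Conclusions

We determined how far the approximation bound of [1] can be improved near orthogonality. For orthogonal units the error has exact order $d^{-1/3}$ with the sigmoid and $d^{-1/4}$ with the ReLU. For the sigmoid it stays at that level until $\cos\theta=d^{-4/9+o(1)}$, and then decreases as $1/(d\cos^{3/2}\theta)$ up to a logarithm. We have not removed that logarithm. We have also not determined the error for $\cos\theta>\mu_0$, or for ReLU units that are not exactly orthogonal.
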